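# ONE LIFT FOR BOTH NEIGHBORS: A SHORTER PROOF OF THE ALLOCATION THEOREM FOR ORDERED ADMISSION BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In an ordered admission bandit, known scales increase, unknown survival probabilities decrease, and their product is strictly unimodal. Anonymous (2027) showed that, even with arm-dependent feedback, the allocation program of this model reduces to two linear constraints and has a closed-form value. Their proof handles the two sides of the optimum separately. We give a shorter proof of the full theorem that handles both at once. It rests on one observation: when a prefix of probabilities is raised to a common level, each raised arm before the endpoint is beaten by its successor, and each unchanged arm keeps any better neighbor it had. The same argument applies to partially ordered arms that are unimodal on a graph.

## 1 INTRODUCTION

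The asymptotic regret lower bound for a structured bandit is the value of an allocation program with one constraint per confusing alternative (Graves & Lai, 1997; Combes et al., 2017). Theorem 1 of Anonymous (2027), hereafter the *source paper*, solves this program for ordered admission bandits. One constraint involves all arms to the left of the optimum. The other involves only its right neighbor.

Because these constraints look different, it is natural to derive them separately. The source paper proves an information lower bound on each side, constructs a family of alternatives on each side, and checks the utility profile of each family. However, the difference between the sides matters very little until the final coefficients are computed.

We describe unimodality locally: every arm except the optimum has a better neighbor. This description does not refer to left and right, and it is easy to track when probabilities increase. Our contributions are:

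- We prove the theorem under its original assumptions, including all boundary cases, with one family of alternatives and one information comparison. The proof invokes no external result.
- We show that the same argument reduces the program to one constraint per viable neighbor on a graph with a compatible partial order.

The original proof, the only earlier one we know, is already elementary. Our gain is that two steps replace its four geometric steps, and that the increasing and decreasing runs of an alternative no longer need to be checked and joined. Appendix B compares the arguments.

## 2 RELATED WORK

**Ordered rewards.** Combes et al. (2014) studied increasing rates, decreasing success probabilities and unimodal throughput under Bernoulli feedback, and obtained a lower bound involving only the optimum's neighbors. The theorem for arm-dependent channels belongs to the source paper. At the two neighbors, our family of alternatives specializes to its two perturbations, and our final cost calculation is the same as its calculation. What changes is the proof that these alternatives determine the feasible set.

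**Unimodality as a local property.** Combes & Proutiere (2014a) define unimodality on a graph through strictly improving paths. Combes & Proutiere (2014b) also phrase it as the absence of other local maxima, and combine it with ordered success probabilities under Bernoulli feedback. We borrow this viewpoint. Réveillard & Combes (2025) treat several modes on a tree with arm-dependent divergences, without a survival order.

**Most confusing alternatives.** For Lipschitz bandits, Magureanu et al. (2014) raise one arm to a tie with the optimum and raise the others only as far as the structure forces. The lift below applies that principle to an order constraint.

## 3 METHOD

We recall the model, state the theorem, and introduce the construction used to prove it.

### 3.1 Problem statement

**Ordered objective.** Fix scales $0<r_1<\dots<r_K$. The class $\Theta_r$ consists of the vectors $q$ with $1>q_1\ge\dots\ge q_K>0$ whose utilities $r_iq_i$ strictly increase up to an index $s(q)$ and strictly decrease after it. Fix $p\in\Theta_r$, and write $s=s(p)$, $\mu_i=r_ip_i$ and $\Delta_i=\mu_s-\mu_i$.

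**Released law.** A pull of arm $i$ with survival probability $x$ passes a $\mathrm{Binomial}(\tau,x)$ count through a known channel $H_i$. Let $Q^H_{i,x}$ be the output law, and let $d_i(x,y)=\mathrm{KL}(Q^H_{i,x}\|Q^H_{i,y})$. We use the source paper's assumption.

**Assumption 1.** *For each $i$, distinct values of $x$ give distinct laws $Q^H_{i,x}$. The function $d_i$ is finite and continuous on $(0,1)^2$ and vanishes exactly on the diagonal. For each $x$, the function $d_i(x,\cdot)$ is nondecreasing on $[x,1)$.*

**Allocation program.** A confusing alternative has a different optimum but the same output law at arm $s$. By injectivity, the set of these alternatives is
$$\mathrm{Alt}(p)=\{q\in\Theta_r:\ s(q)\ne s,\ q_s=p_s\}.$$
For an allocation $\eta=(\eta_i)_{i\ne s}\ge0$, put
$$I_\eta(q)=\sum_{i\ne s}\eta_i\,d_i(p_i,q_i).$$
Call $\eta$ *feasible* if $I_\eta(q)\ge1$ for every $q\in\mathrm{Alt}(p)$. The value of the program is
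$$C_H(p)=\inf\Big\{\tau\sum_{i\ne s}\Delta_i\eta_i:\ \eta\text{ is feasible}\Big\}.$$

### 3.2 Exploration geometry from one lift

Arm $j$ ties the optimum at survival probability $t_j=\mu_s/r_j$. Uniqueness of the optimum and the order of the scales give
$$p_j<t_j\quad(j\ne s),\qquad\qquad t_j<p_s\quad(j>s).\tag{1}$$
The *viable neighbors* of $s$ form the set
$$J=\{j\in[K]:\ |j-s|=1,\ t_j<1\}.$$
By (1), $s+1\in J$ whenever $s<K$, and we then set $b_+=d_{s+1}(p_{s+1},t_{s+1})$. If $s-1\in J$, we set $a_i=d_i(p_i,\max\{p_i,t_{s-1}\})$ for $i<s$. Also by (1), $b_+$ and $a_{s-1}$ are positive whenever they are defined.

**Theorem 1** (Anonymous, 2027)**.** *Let Assumption 1 hold. An allocation $\eta\ge0$ is feasible if and only if*
$$\sum_{i<s}a_i\eta_i\ge1\quad\text{when }s>1\text{ and }t_{s-1}<1,\qquad b_+\eta_{s+1}\ge1\quad\text{when }s<K.\tag{2}$$
*Moreover,*
$$C_H(p)=\min_{i<s:\,a_i>0}\frac{\tau\Delta_i}{a_i}+\frac{\tau\Delta_{s+1}}{b_+},\tag{3}$$
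*and this value is attained by sampling only one minimizing left arm and arm $s+1$. When a constraint is absent, its term and its arm are omitted.*

**Why one construction suffices.** For an arm $j$ and a level $t\in(0,1)$, define the *lift*
$$p^{j,t}_i=\begin{cases}\max\{p_i,t\},&i\le j,\\ p_i,&\text{otherwise.}\end{cases}\tag{4}$$
This is the coordinatewise maximum of $p$ and $(t,\dots,t,0,\dots,0)$, so it is nonincreasing. Lifting a viable neighbor slightly past its tie level leaves it as the only arm without a better neighbor, and so produces an alternative. Conversely, in any alternative some neighbor of $s$ exceeds its tie level, which costs at least as much information as lifting it to that level. Appendix A.1 contains the complete proof.

**A four-arm illustration.** The source paper's example has $r=(.5,.75,1,1.25)$, $p=(.8,.75,.7,.4)$ and $s=3$. Its two lifts to a tie are
$$p^{2,t_2}=(14/15,\ 14/15,\ .7,\ .4),\qquad p^{4,t_4}=(.8,\ .75,\ .7,\ .56).$$
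Both act on a whole prefix. The second moves a single coordinate because the earlier ones already exceed $.56$.

### 3.3 From the line to graphs

Give each arm $i$ a positive scale $r_i$ and a set of neighbors $N(i)\subseteq[K]\setminus\{i\}$. Fix a collection of *order arcs* $i\to k$, each with $k\in N(i)$ and $r_i<r_k$. Write $i\preceq j$ if a possibly empty path of order arcs leads from $i$ to $j$.

Replace $\Theta_r$ by the set of $q\in(0,1)^K$ such that $q_i\ge q_k$ on every order arc and exactly one arm, $s(q)$, has no neighbor of strictly larger utility. That arm is necessarily the unique maximizer. Define the lift by (4) with $i\preceq j$ in place of $i\le j$.

**Corollary 1** (of the proof)**.** *In this model, under Assumption 1, an allocation $\eta\ge0$ is feasible if and only if $I_\eta(p^{j,t_j})\ge1$ for every $j\in N(s)$ with $t_j<1$.*

The program is therefore linear, with at most $|N(s)|$ information constraints. Their supports may overlap, so we claim no analogue of (3) for general graphs.

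## 4 CONCLUSION

Both information constraints of an ordered admission bandit come from lifting a neighbor of the optimum to a tie. Tracking which arms have a better neighbor proves the two reductions together and extends them beyond the line. The source paper's tracking policy and its regret guarantee are separate results that we have not revisited.

## A PROOFS

### A.1 Proof of Theorem 1

Call an arm *beaten* if an adjacent arm has strictly larger utility. Utilities are strictly unimodal with peak $j$ exactly when every arm other than $j$ is beaten. For the nontrivial direction, a walk that keeps moving to a better neighbor never turns back and can stop only at $j$.

We show that
$$\eta\text{ is feasible}\iff I_\eta(p^{j,t_j})\ge1\ \text{ for every }j\in J.\tag{5}$$

**Necessity.** Let $\eta$ be feasible and $j\in J$. Take $t\in(t_j,1)$, with $t<p_s$ if $j>s$, as (1) permits. Then $q=p^{j,t}\in(0,1)^K$ is nonincreasing and $q_s=p_s$. Under $q$, every arm $i\ne j$ is beaten:

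- Arm $s$ is beaten by $j$, since $r_jq_j\ge r_jt>\mu_s$.
- A raised arm $i$ has $i<j$ and $q_i=t\le q_{i+1}$. It is beaten by $i+1$, whose scale is larger.
- Any other arm has unchanged utility. The neighbor that beat it under $p$ still does, since $q\ge p$.

Hence $q\in\mathrm{Alt}(p)$ and $I_\eta(p^{j,t})\ge1$. Letting $t\downarrow t_j$ gives $I_\eta(p^{j,t_j})\ge1$ by continuity.

**Sufficiency.** Suppose the right side of (5) holds, and let $q\in\mathrm{Alt}(p)$. Some neighbor $j$ beats $s$ under $q$, so $r_jq_j>r_sq_s=\mu_s$. Thus $t_j<q_j\le q_i<1$ for all $i\le j$, and in particular $j\in J$. Every nonzero term of $I_\eta(p^{j,t_j})$ has $i\le j$ and $p_i<t_j<q_i$. Monotonicity and nonnegativity of the divergences give $I_\eta(q)\ge I_\eta(p^{j,t_j})\ge1$. This proves (5).

**Closed form.** For $j=s-1$, the inequality in (5) reads $\sum_{i<s}a_i\eta_i\ge1$. For $j=s+1$, the lift moves only coordinate $s+1$ by (1), so it reads $b_+\eta_{s+1}\ge1$. This is (2).

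In what follows, omit the terms belonging to an absent constraint. Let $\rho$ be the minimum in (3), attained at $i^\star$. Since $\tau\Delta_i\ge\rho a_i$ for all $i<s$, every feasible allocation satisfies
$$\tau\sum_{i\ne s}\Delta_i\eta_i\ \ge\ \rho\sum_{i<s}a_i\eta_i+\tau\Delta_{s+1}\eta_{s+1}\ \ge\ \rho+\frac{\tau\Delta_{s+1}}{b_+}.$$
The allocation with $\eta_{i^\star}=1/a_{i^\star}$, $\eta_{s+1}=1/b_+$ and all other coordinates zero is feasible and gives equality. □

### A.2 Proof of Corollary 1

Call $i$ beaten if some arm of $N(i)$ has strictly larger utility, and put $J=\{j\in N(s):t_j<1\}$. The proof of (5) uses five properties of the model, all of which persist.

1. If every arm other than $j$ is beaten, then $j$ is the unique unbeaten arm, because a maximizer is never beaten.
2. The lift respects every order arc $i\to k$, because $p_i\ge p_k$ and $k\preceq j$ implies $i\preceq j$.
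3. For $j\in J$ and $t$ slightly above $t_j$, the lift fixes coordinate $s$. Indeed, $s\preceq j$ implies $r_s<r_j$, and hence $t_j<p_s$.
4. A raised arm $i\ne j$ has a successor $k$ on a path of order arcs to $j$. Since $k\in N(i)$, $r_k>r_i$ and $p^{j,t}_k\ge t$, this successor beats $i$.
5. Every $q$ in the class satisfies $q_i\ge q_j$ whenever $i\preceq j$.

The necessity and sufficiency arguments therefore apply with $\preceq$ as the order on arms and with $k$ in place of $i+1$. □

## B COMPARISON WITH THE ORIGINAL PROOF

Table 1 lists the work done in each argument. Our proof adds the two-sentence local description of unimodality. In return, the side of the optimum enters only in choosing the range of $t$ and in evaluating the closed form.

Table 1: The two proofs of Theorem 1.

| Step | Source paper, Appendix A.2 | Appendix A.1 above |
|---|---|---|
| Families of alternatives | One for each side | One lift |
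| Survival order | Checked for each family, including where it meets the unchanged coordinates | A maximum of two nonincreasing vectors |
| Strict unimodality | Left: a maximum of increasing sequences, joined to the suffix. Right: a separate one-coordinate check | Every arm except $j$ is beaten |
| Information lower bounds | Two | One |
| Limits to a tie | Two | One |
| Cost minimization | Smallest cost-to-information ratio | The same |
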